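# Replacing Stopwatches by Clocks in Algorithmic Law and the Case of Article 6.2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Joosten formalize limits on accumulated time, such as the weekly driving limit of Regulation 561, by discrete time stopwatch automata. We determine how far one can get with clocks, which can be reset but not stopped. A stopwatch that is only reset and compared with a constant $t$ can be replaced by $O(\log\log t)$ clocks, and with polylogarithmically many states this is optimal. For $k$ limits over a period of length $(k+2)t$ we find the whole trade-off: with $c\ge1$ clocks and arbitrary guards, the least number of states is $t^{k(k/(k+1))^{c-1}}$ up to a polylogarithmic factor. If guards only compare clocks with constants and the automaton has size at most $2^{\sqrt{\log t}}$, then $\Omega(\log\log t)$ clocks are needed even to accept all legal weeks while enforcing one percent of rest. The lower bounds are unconditional and allow nondeterminism.

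## 1 Stopwatches and algorithmic law

Article 6.2 of the European transport Regulation 561 [13] allows a truck driver at most 56 hours of driving in a week. A tachograph records one activity per minute, so a week is a word of length 10080, and the article permits at most 3360 of its letters to stand for driving. An algorithm that applies such laws needs a formal language in which they have short descriptions, also when the constants are large.

Müller and Joosten [11] propose stopwatch automata for this purpose and construct one for Regulation 561. A *stopwatch* runs in some states and is halted in the others. A *clock*, as in the timed automata of Alur and Dill [2], always runs and can only be reset. The reason given in [11, Section 2.2] for leaving the established clock-based formalisms is that they do not measure accumulated time, which Article 6.2 appears to require.

### 1.1 Limits on accumulated time

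In discrete time this cannot be a question of expressivity, since both kinds of automata accept exactly the regular languages. It is a question of size. We study it for the following family of laws.

Let $\Sigma_k=\{r,d_1,\dots,d_k\}$, let $\#_a(w)$ be the number of occurrences of the letter $a$ in $w$, and set
$$L_{k,t}:=\{w\in\Sigma_k^{(k+2)t}\mid \#_{d_i}(w)\le t\text{ for all } i=1,\dots,k\}.$$
For $k=1$ we write $d$ for $d_1$. As $168=3\cdot56$, the language $L_{1,3360}$ consists of the weeks of driving and resting that comply with Article 6.2.

A stopwatch automaton for $L_{k,t}$ needs one state per letter, an accepting state, one stopwatch per letter $d_i$ and one clock for the length. Only its constants depend on $t$. Can this formalization be improved to one without stopwatches, and at what cost?

### 1.2 Contribution and outline

We show that the cost is doubly logarithmic in $t$. Section 2 reviews earlier work and states our three theorems. Section 3 defines the automata. Section 4 simulates stopwatches by clocks. Section 5 determines the trade-off between clocks and states. Section 6 discusses the results and proves a lower bound for automata that are allowed a large tolerance. Logarithms are to base 2 unless indicated otherwise.

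## 2 Article 6.2 and various automata

### 2.1 Article 6.2 and finite automata

Lower bounds on the length of LTL formulas for parts of the regulation are proved in [5]. The result closest to ours is [11, Proposition 16], by which stopwatch automata are exponentially more succinct than finite automata. It concerns automata without clocks, and its pumping argument gives little once clocks are available, because $c$ clocks with constants up to $t$ provide about $t^c$ configurations.

### 2.2 Article 6.2 and timed automata

In continuous time stopwatches are much stronger than clocks. They make emptiness undecidable [9], and with unobservable behaviour they reach the power of linear hybrid automata [4]. Accumulated durations that only observe a timed automaton are treated in [1]. Bouyer and Chevalier [3] prove that diagonal constraints and certain updates make timed automata exponentially more concise.

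It is standard to store a number as the phase of a periodically reset clock; see [2], and [8] for reductions between reachability in timed and in bounded counter automata. An operation on such a number takes a whole period. This is harmless for reachability, but an automaton that reads a recording may have to count in every minute. We know of no earlier bounds on the number of clocks needed for that.

### 2.3 The perspective from counting

Our constructions rest on an idea from prescaled hardware counters [6, 14]: high digits change rarely, so they can be updated slowly. The first lower bound sorts clocks by the time of their last reset, in the spirit of the chronogram method of Fredman and Saks [7]. Its main difficulty is nondeterminism, since a clock reset long ago can hold a guess about the letters being read now. The second lower bound is an induction on the number of clocks in the style of Rackoff [12], with a notion of thin configuration modelled on [10].

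### 2.4 Replacing stopwatches by clocks: summary

A *test* is a condition $x\ge\theta$ with a constant $\theta$. A *threshold stopwatch automaton* has Boolean combinations of tests as guards and resets as actions. A *timed automaton* has the same guards and actions, but only clocks. A *clock automaton* has only clocks and resets, but its guards are arbitrary sets of clock assignments. Time is discrete throughout, and instantaneous transitions are allowed.

**Theorem 1.** *Let $t\ge4$. Let $\mathbb A$ be a threshold stopwatch automaton with $m$ states, $m'$ transitions and $g\ge1$ distinct tests, all with constants at most $t$. Then $L(\mathbb A)$ is accepted by a timed automaton with $O(g\log\log t)$ clocks, $O(mg\log\log t)$ states and $m'+O(mg\log\log t)$ transitions.*

Let $\mathrm{st}_k(c,t)$ be the least number of states of a nondeterministic clock automaton with $c$ clocks that accepts $L_{k,t}$.

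**Theorem 2.** *For every $k\ge1$ there is a constant $C$ such that for all $c\ge1$ and $t\ge4$,*
$$\frac{T}{(\log t)^{C}}\ \le\ \mathrm{st}_k(c,t)\ \le\ C\cdot T,\qquad\text{where } T:=t^{\,k\,(k/(k+1))^{c-1}}.$$
*The upper bound is attained by a deterministic automaton.*

For Article 6.2 the exponent is $2^{1-c}$: each further clock takes a square root of the number of states. Thus the exponential gap of [11, Proposition 16] persists against every fixed number of clocks. Theorem 2 also shows that the number of clocks in Theorem 1 has the right order in both $g$ and $t$ (Corollary 9).

For timed automata, even a very rough approximation of the law needs this many clocks.

**Theorem 3.** *Let $t$ be sufficiently large. Suppose a timed automaton with $c$ clocks, at most $2^{\sqrt{\log t}}$ states and at most $2^{\sqrt{\log t}}$ distinct tests accepts every word in $L_{1,t}$. Then it accepts a word of length $3t$ in which the fraction of letters $r$ is at most*
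$$\frac{100\,(c+1)}{\log\log t}.$$

## 3 Clock automata

A clock automaton reads one letter per time unit, during which all its clocks advance. Between letters it may take instantaneous transitions. A guard may inspect the clocks in any way, but the only way to change a clock is to reset it.

### 3.1 Definitions

**Definition 4.** A *clock automaton* $\mathbb B$ over $\Sigma$ has a finite set $Q$ of states, an initial state, a set of final states, a finite set $X$ of clocks, and finitely many transitions $(q,a,\varphi,Y,q')$. Here $q,q'\in Q$, $a\in\Sigma\cup\{\varepsilon\}$, $\varphi\subseteq\mathbb N^X$ and $Y\subseteq X$.

A *node* is a pair $(q,\xi)$ with $\xi\in\mathbb N^X$. The transition is executed from $(q,\xi)$ as follows. If $a\ne\varepsilon$, all clocks increase by 1. The resulting assignment must lie in $\varphi$. Then the clocks in $Y$ are set to 0 and the state becomes $q'$.

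A *computation* is a sequence of such steps, and it reads the concatenation of their labels. A word is accepted if it is read by a computation from the initial state, with all clocks 0, to a final state. We call $\mathbb B$ a *timed automaton* if its guards are Boolean combinations of tests.

Given an accepting computation, we let $\nu_p$ be its last node at which exactly $p$ letters have been read. A clock is *reset at time $p$* if it is reset by a step after which exactly $p$ letters have been read. The value of a clock at $\nu_p$ is $p-u$, where $u\le p$ is the time of its last reset, or $u=0$ if there is none.

### 3.2 Comparison with stopwatch automata

We recall the conventions of [11]. Each state carries a letter and a set of active stopwatches, and each stopwatch $x$ has a bound $\beta(x)$. Spending a time unit in a state reads its letter and increases the active stopwatches, up to their bounds. All transitions are instantaneous and have a guard and an action. Computations begin in *start* with all values 0, and halt on reaching *accept*.

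Call a stopwatch automaton *unstopped* if every stopwatch is active in every state and all actions are resets.

**Proposition 5.**

*(a) An unstopped stopwatch automaton is equivalent to a clock automaton with the same states and clocks. The latter is a timed automaton if the former is a threshold automaton.*

*(b) A timed automaton with $m$ states and $c$ clocks is equivalent to an unstopped threshold stopwatch automaton with $m(|\Sigma|+1)+1$ states and $c+1$ clocks.*

*Proof.* (a) Discard the transitions from *accept*, label the others $\varepsilon$, and let their guards see $\min\{x,\beta(x)\}$ in place of $x$. Give every state except *accept* a loop reading its letter.

(b) Add a clock $z$ with bound 2, and bound the old clocks by the largest constant. Old states can be left only when $z=0$. From each old state $q$ one can move to a new state $(q,a)$ with letter $a$. The old $a$-transitions from $q$ now start in $(q,a)$, require $z=1$ and reset $z$. The $\varepsilon$-transitions are kept, and final states lead to *accept*. ∎

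So our lower bounds apply directly to the format of [11].

## 4 A timed automaton for accumulated time

We prove Theorem 1. Fix a test $x\ge\theta$ of $\mathbb A$. We may assume $1\le\theta\le\beta(x)$, since otherwise the test is constant. It then holds exactly when
$$D:=\max\{\theta-(\text{active time of $x$ since its last reset}),\,0\}$$
is zero. We maintain $D$ first with clocks and Boolean variables, called *bits*, and then with clocks alone.

### 4.1 Counting with clocks and bits

Put $P_0:=1$, $b_0:=4$, $P_{j+1}:=P_jb_j$, and $b_j:=P_j/2$ for $j\ge1$. Then $P_j=2^{2^{j-1}+1}$ for $j\ge1$. Let $J$ be least with $P_{J+1}>\theta$, so $J\le\log\log t+1$. Write $D=\sum_{j\le J}D_jP_j$ and $\theta=\sum_{j\le J}\theta_jP_j$ with digits $0\le D_j,\theta_j<b_j$.

The digit $D_0$ is stored in two bits. For $1\le j\le J$ we use clocks $u_j,v_j$ and bits $\mathit{zero}_j,\mathit{one}_j,\mathit{late}_j$. Both clocks have period $b_j$, but $v_j$ is delayed by one unit whenever $D_j$ is decremented.

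Initially, and whenever $x$ is reset, we reset all $u_j,v_j$ and put
$$D_0:=\theta_0,\qquad \mathit{zero}_j:=[\theta_j=0],\qquad \mathit{one}_j:=[\theta_j=1],\qquad \mathit{late}_j:=0,$$
where brackets denote truth values. After each time unit we execute a *round* of two steps.

1. For each $j$: if $u_j=b_j$, reset $u_j$. Then, if $v_j=b_j+\mathit{late}_j$, reset $v_j$ and put $\mathit{late}_j:=0$ and $\mathit{one}_j:=[u_j\equiv\theta_j-1\pmod{b_j}]$.
2. Stop if $x$ was inactive, or if $D_0=0$ and all $\mathit{zero}_j$ are 1. Otherwise call $j\ge1$ *due* if $D_0=0$ and $\mathit{zero}_1=\dots=\mathit{zero}_{j-1}=1$. Simultaneously for all due $j$, put $\mathit{zero}_j:=\mathit{one}_j$ and $\mathit{late}_j:=1$. Decrease $D_0$ by 1 modulo 4.

**Lemma 6.** *After every round, the stored digit $D_0$ is correct and $\mathit{zero}_j=[D_j=0]$ for all $1\le j\le J$.*

*Proof.* We use induction on the rounds since the last initialization, and measure time from it. By induction, $j$ is due exactly when $D$ is being decreased from a multiple of $P_j$, that is, when $D_j$ decreases by 1 modulo $b_j$. Two such rounds are at least $P_j>b_j+1$ apart.

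Suppose $\mathit{late}_j$ changes from 0 to 1. Then $v_j<b_j$ at that moment. So the current period of $v_j$ lasts $b_j+1$ units instead of $b_j$, and it ends, clearing $\mathit{late}_j$, before $j$ is due again. Hence $\mathit{late}_j=0$ whenever $j$ becomes due, and each decrement of $D_j$ lengthens exactly one period of $v_j$.

It follows that if $v_j$ is reset at time $p$, then $p\equiv\ell\pmod{b_j}$, where $\ell$ is the number of earlier decrements of $D_j$. At that moment $u_j\equiv p$ and $D_j\equiv\theta_j-\ell$. So step 1 sets $\mathit{one}_j$ to $[D_j=1]$. This remains correct as long as $\mathit{late}_j=0$, as does the initial value. Therefore step 2 gives $\mathit{zero}_j$ its correct new value. ∎

### 4.2 Removing the bits

*Proof of Theorem 1.* Add a clock $z$, and let every transition of $\mathbb A$ that resets $x$ reset $z$ and all $u_j,v_j$ instead. At the beginning of a round, $z=1$ means that the bits should have their initial values. This also covers the first round of the computation.

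A round is then computed by a Boolean circuit of size $O(J+1)$. Its inputs are the old bits, the activity of $x$, and tests on $z,u_j,v_j$ at the beginning of the round. Its outputs are the new bits, the commands to reset $u_j$ and $v_j$, and a gate $\gamma^*$ with value $[D=0]$. We keep input and output gates distinct.

Introduce a clock $x_\gamma$ for every gate $\gamma$. Just after a letter is read, all clocks are at least 1. A chain of $\varepsilon$-transitions now visits the gates in topological order, inputs first, and resets $x_\gamma$ exactly if $\gamma$ evaluates to 1. The value of an earlier gate $\gamma'$ is available as the condition $x_{\gamma'}=0$. An old bit, produced in the previous round by an output gate $\gamma'$, is available to the input gates as the condition $x_{\gamma'}=1$. At its end the chain carries out the reset commands.

Do this for all $g$ tests, with separate clocks, and concatenate the chains. Every state $q\ne\mathit{accept}$ gets a transition that reads the letter of $q$ and enters a private copy of the chain, which returns to $q$. In this copy the activity of each stopwatch is a known constant.

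The transitions of $\mathbb A$ not leaving *accept* become $\varepsilon$-transitions, with $x\ge\theta$ replaced by $z\ge1\wedge x_{\gamma^*}=0$. By Lemma 6 this has the same truth value; note that $z=0$ means that $x$ is 0 because of a reset, or the start, at the current time. With *accept* as the final state, the automaton accepts $L(\mathbb A)$ and has the stated size. ∎

**Remark 7.** The numbers $b_j$ have $O(\log t)$ binary digits in total. So for a fixed law with variable constants the timed automaton can be written down with $O(\log t)$ bits. Alternatively, one can keep the bits in the state. With one clock for the length, this gives a deterministic timed automaton for $L_{1,t}$ with $2\log\log t+O(1)$ clocks and $O(\log^3t)$ states.

## 5 Theory of clock automata

We prove Theorem 2. Throughout this section,
$$n:=(k+2)t,\qquad\alpha:=1+1/k,\qquad z:=t^{\alpha^{1-c}},$$
so that $T=z^k$. For a given word, $S(p)\in\mathbb N^k$ counts the letters $d_1,\dots,d_k$ among its first $p$ letters.

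### 5.1 The upper bound

Put
$$D_1:=\lceil8^kz\rceil,\qquad b_j:=2\lfloor D_j^{1/k}/4\rfloor,\qquad D_{j+1}:=D_jb_j/2.$$
Then $b_j$ is even and $(k+1)b_j^k\le D_j$. Inductively $D_j\ge8^k$ and $D_{j+1}\ge D_j^\alpha/8$, that is, $D_{j+1}/8^k\ge(D_j/8^k)^\alpha$. Hence $D_c\ge8^kt\ge n$.

The state at time $p$ is $S(p)$ modulo $2D_1$. One clock $y$ is never reset. The other clocks are $x_1,\dots,x_{c-1}$. Let $\sigma_j(p)<b_j^k$ be the number whose digits in base $b_j$ are $\lfloor S_i(p)/D_j\rfloor\bmod b_j$ for $i=1,\dots,k$. We reset $x_j$ at time $p$ exactly if
$$p\equiv\sigma_j(p)\pmod{b_j^k}.\tag{1}$$
Time 0 satisfies (1). We show that under this rule the node at time $p\le n$ determines $S(p)$.

Over $D_j$ consecutive times, each $\lfloor S_i/D_j\rfloor$ changes at most once. So $\sigma_j$ is constant on at least $D_j/(k+1)\ge b_j^k$ consecutive ones among them, and one of these satisfies (1). Hence the last reset time $u=y-x_j$ satisfies $p-u<D_j$. By (1), the node determines $\sigma_j(u)$.

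Thus it determines $A:=D_j\lfloor S_i(u)/D_j\rfloor$ modulo $D_jb_j=2D_{j+1}$, and in particular modulo $2D_j$. Moreover $0\le S_i(p)-A<2D_j$. So from $S_i(p)$ modulo $2D_j$ we obtain $S_i(p)-A$, and then $S_i(p)$ modulo $2D_{j+1}$. Starting from the state, we recover $S(p)$ modulo $2D_c$, which is $S(p)$ itself.

The guards can therefore compute $S(p+1)$ from the node and the next letter, and select the transition prescribed by (1). The $n$-th letter leads to a final state without outgoing transitions if all $S_i(n)\le t$, and is refused otherwise. This deterministic automaton has $(2D_1)^k+1=O_k(T)$ states. ∎

The argument uses only that $b_j$ is even, $(k+1)b_j^k\le D_j$ and $2D_c>n$. For Article 6.2 one can take $(D_1,\dots,D_4)=(12,36,324,26244)$, which gives 25 states and 4 clocks.

### 5.2 A family of tight words

Call $w\in L_{k,t}$ *tight* if each $d_i$ occurs exactly $t$ times. Let $\mathbb B$ accept $L_{k,t}$, with $m$ states and $c$ clocks.

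**Lemma 8.** *If the same node occurs in accepting computations of $\mathbb B$ on two tight words, then it occurs at the same time $p$ and with the same vector $S(p)$.*

*Proof.* Let the times be $p,p'$ and the vectors $S,S'$. Follow the first computation up to the node and the second from there on. The resulting word is accepted. So $p+n-p'=n$, and $S_i+t-S'_i\le t$ for all $i$. The claim follows by symmetry. ∎

For $c=0$ this gives $m\ge(t+1)(2t+1)$ when $k=1$, which exceeds 22 million for Article 6.2. Now let $c\ge1$ and put
$$s:=\lceil\log(4c(n+1)^c)\rceil,\qquad R:=4cs,\qquad G:=4kcR^2,$$
$$\Gamma:=\max\{24c(2G)^k,\ (2R)^{k^2},\ 4(2k+2)^{k+1}\}.$$
We shall prove $m\ge z^k/\Gamma$. This suffices. If $c\le1+k\log\log t$, then $\Gamma\le(\log t)^{O_k(1)}$. For larger $c$ we have $z\le2$, because $\alpha^k\ge2$, and the lower bound of Theorem 2 is trivial.

Assume for contradiction that $m<z^k/\Gamma$. Then $z$ exceeds $2G$, $(2R)^k$ and $2k+2$. Let $z_j:=z^{\alpha^j}$. Then $z_{c-1}=t$ and
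$$\prod_{h<j}z_h=(z_j/z)^k.\tag{2}$$
For $0\le j<c$ put $H_j:=\lfloor z_j/G\rfloor\ge z_j/(2G)$, and define $N_{-1}:=0$ and $N_j:=R(2kH_j+N_{j-1})$. By induction,
$$N_j\le z_j/(cR).\tag{3}$$
Indeed, $2kRH_j\le z_j/(2cR)$. For $j\ge1$ also $RN_{j-1}\le z_{j-1}/c\le z_j/(2cR)$, since $z_j/z_{j-1}\ge z^{1/k}\ge2R$.

For $\delta\in\{0,\dots,H-1\}^k$ let
$$U_H(\delta):=d_1^{\delta_1}r^{H-\delta_1}\cdots d_k^{\delta_k}r^{H-\delta_k},\qquad \overline U_H(\delta):=d_1^{H-\delta_1}r^{\delta_1}\cdots d_k^{H-\delta_k}r^{\delta_k}.$$
We build words recursively.

- A *$(-1)$-block* is the empty word.
- A *$j$-cell* with *label* $\delta$ is a word $U_{H_j}(\delta)\,W\,\overline U_{H_j}(\delta)$, where $W$ is a $(j-1)$-block.
- A *$j$-block* is a concatenation of $R$ many $j$-cells.

Whatever the labels, a $j$-block has length $N_j$ and contains each $d_i$ exactly $N_j/(2k)$ times.

Finally let $H:=\lfloor t/(k+1)\rfloor\ge t/(2k+2)$ and consider the words
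$$w=r^\tau\;U_H(\delta^*)\;W\;\overline U_H(\delta^*)\;r^{H-\tau}\;v,$$
where $0\le\tau<H$ and $W$ is a $(c-1)$-block. The part before $v$ has fixed letter counts. By (3) these are at most $t$ for each $d_i$ and at most $2t$ for $r$. We fix $v$ so that $w$ is tight.

Choose $\tau$, $\delta^*$ and all labels uniformly and independently. For each outcome fix an accepting computation on $w$.

The $R^c$ occurrences of $(-1)$-blocks in the recursion are called *leaves*. A $j$-cell contains $R^j$ leaves. We identify leaves, cells and blocks by their addresses in the recursion, so they do not depend on the outcome. If a leaf $\lambda$ lies at position $p$, then
$$p=\tau+\mathrm{const}_\lambda,\qquad S(p)=\delta^*+(\text{sum of the labels of the cells containing }\lambda)+\mathrm{const}'_\lambda.\tag{4}$$
This holds because completed cells have fixed lengths and letter counts.

### 5.3 The lower bound

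Let $\lambda$ be a leaf at position $p$. For $0\le j<c$, let $p_j$ be the position where the $j$-block containing $\lambda$ begins. Call a clock *$j$-young* at $\lambda$ if it is reset at some time in $(p_j,p]$. Equivalently, its value at $\nu_p$ is less than $p-p_j$. The *type* of $\lambda$ is the least $j<c$ such that at most $j$ clocks are $j$-young. If there is no such $j$, the type is $c$.

Suppose $\lambda$ has type $j$. List the clocks as $x_1,\dots,x_c$ by increasing value at $\nu_p$, breaking ties in a fixed way. For $h<j$ at least $h+1$ clocks are $h$-young, so $x_{h+1}$ has value less than $N_h$. The *sketch* of $\lambda$ consists of the state at $\nu_p$ and the names and values of $x_1,\dots,x_j$.

Consider pairs made of one of $R^j$ given leaves and a possible sketch of type $j$. By (2) and (3), their number is at most
$$R^j\,m\prod_{h<j}cN_h\ \le\ m\,(z_j/z)^k\ <\ z_j^k/\Gamma.\tag{5}$$
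We show that all types are rare.

**Types $j<c$.** Fix a $j$-block. Condition on all random choices except the labels $\delta^1,\dots,\delta^R$ of its $R$ cells. This fixes the positions of the block and its leaves.

For $\xi\in\{0,\dots,n\}^X$ and $i\le R$, let $E_i(\xi)$ be the set of values that $\delta^i$ takes in those outcomes in which

- the clock assignment at $\nu_{p_j}$ is $\xi$, and
- the $i$-th cell contains a leaf of type $j$.

At a leaf of type $j$, the clocks $x_{j+1},\dots,x_c$ have not been reset in $(p_j,p]$. So $\xi$, the leaf and its sketch determine $\nu_p$. By Lemma 8 they determine $S(p)$. By (4) and the conditioning, they determine $\delta^i$. Now (5) gives
$$|E_i(\xi)|\le z_j^k/\Gamma\le H_j^k/(24c).$$

For each fixed $\xi$, the events $\delta^i\in E_i(\xi)$ are independent and have probability at most $1/(24c)$. The actual assignment at $\nu_{p_j}$ may depend on the labels, so we take a union bound over all $\xi$. The probability that at least $s$ cells of the block contain a leaf of type $j$ is at most
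$$(n+1)^c\binom Rs(24c)^{-s}\le(n+1)^c(e/6)^s\le(n+1)^c\,2^{-s}\le\frac1{4c}.$$
So the expected fraction of leaves of type $j$ in the block is at most $s/R+1/(4c)=1/(2c)$. Every leaf lies in exactly one $j$-block. Summing over $j<c$, the expected fraction of leaves of type less than $c$ is at most $1/2$.

**Type $c$.** Condition on all choices except $(\tau,\delta^*)$. A sketch of type $c$ determines the whole node. By Lemma 8 and (4), a leaf together with such a sketch determines $(\tau,\delta^*)$. By (5), the number of values of $(\tau,\delta^*)$ for which some leaf has type $c$ is less than
$$z_c^k/\Gamma=t^{k+1}/\Gamma\le H^{k+1}/4.$$
So a leaf of type $c$ exists with probability at most $1/4$.

The expected fraction of leaves that have a type is thus at most $3/4$. But every leaf has one. This contradiction completes the proof of Theorem 2. ∎

**Corollary 9.** *Fix $k$, let $t$ be sufficiently large and let $\log t\le m\le t$. The least number of clocks of a clock automaton for $L_{k,t}$ with at most $m$ states is*
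$$\log_{1+1/k}\frac{\log t}{\log m}+O_k(1).$$
*In particular, with $(\log t)^{O(1)}$ states at least $(1-o(1))\,k\ln\log t$ clocks are needed as $t\to\infty$.*

*Proof.* An automaton with $c\ge1$ clocks satisfies $T\le m(\log t)^C\le m^{C+1}$, so $\alpha^{c-1}\ge k\log t/((C+1)\log m)$. The case of no clocks follows by adding an unused one. Conversely, if $\alpha^{c-1}\ge2k\log t/\log m$, then $CT\le C\sqrt m\le m$. For the last sentence use $\ln\alpha\le1/k$. ∎

The stopwatch automaton of Section 1.1 has $k+2$ tests, so Theorem 1 gives $O(k\log\log t)$ clocks for $L_{k,t}$. This matches Corollary 9 up to an absolute constant factor.

## 6 Discussion and a lower bound under tolerance

### 6.1 Summary

**Naturality.** Clocks can express accumulated time with descriptions of logarithmic length. They cannot express it by one diagram into which the constants of the law are inserted, as stopwatches can. By Theorem 2, either the number of clocks or the number of states has to grow with $t$. This gives a precise justification for the choice of model in [11].

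**Tractability.** The model-checker of [11, Theorem 20] runs in time $O(\|\mathbb A\|^2B_{\mathbb A}|w|)$, where $B_{\mathbb A}=\prod_x(\beta(x)+1)$. In Section 4 the clocks $u_j,v_j$ need bounds $b_j+1$ and all others bound 2. For a fixed law the product therefore remains polynomial in $t$.

**Scope.** The automaton of [11] for the whole regulation also copies and adds values, so Theorem 1 does not apply to it as written. Our lower bounds concern Article 6.2 taken alone, and they are asymptotic in $t$. For timed automata with polylogarithmically many states, Remark 7 and Corollary 9 place the number of clocks for $L_{1,t}$ between $(1-o(1))\log\log t$ and $(2+o(1))\log\log t$. We leave the constant open.

### 6.2 Tolerance

The proof in Section 5 uses that a single minute of excess is illegal. One might hope that a fixed number of clocks suffices if only gross violations must be detected. Fix $0<\epsilon<2/3$. We ask for an automaton that accepts all of $L_{1,t}$ and rejects every word of length $3t$ in which the fraction of letters $r$ is below $\epsilon$.

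By Theorems 1 and 3, timed automata with at most $2^{\sqrt{\log t}}$ states and tests need $\Theta(\log\log t)$ clocks for this task, the same order as for the exact law. We do not know whether this remains true with arbitrary guards.

### 6.3 A lower bound

We prove Theorem 3 using a legal week with breaks on many time scales. Each break takes only a small share of its scale, and we show that one clock can enforce the breaks on only a constant number of scales.

Let $m\le2^{\sqrt{\log t}}$ bound the numbers of states and tests. Put $K:=\lfloor(\log\log t)/12\rfloor$. We find an accepted word of length $3t$ in which the fraction of letters $r$ is at most $(8c+7)/K$. For large $t$ this implies the theorem. We may assume $c\le K$, as otherwise $r^{3t}$ will do.

Let
$$N_0:=6(m+1)K\,c!\,2^c,\qquad N_h:=N_0^{6^h}\quad(h\in\mathbb Z).$$
For large $t$ we have $\log N_0\le2\sqrt{\log t}$ and $6^{2K}\le(\log t)^{0.44}$, so $N_{2K}\le\sqrt t$. Define words $W_h$ of length $N_h$ by
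$$W_0:=d^{N_0},\qquad W_h:=W_{h-1}^{\,(1-1/K)N_h/N_{h-1}}\;r^{N_h/K}.$$
The fraction of letters $d$ in $W_{2K}$ is $(1-1/K)^{2K}<1/3$. Let $w$ consist of as many copies of $W_{2K}$ as fit into length $3t$, followed by letters $r$. Then $w\in L_{1,t}$. Fix an accepting computation on $w$.

A *piece* $[p,p']$ is the part of this computation from $\nu_p$ to $\nu_{p'}$. Its *nodes* are the $\nu_u$ with $p<u\le p'$. A *substitute* for it is a computation from $\nu_p$ to $\nu_{p'}$ that reads $p'-p$ letters and resets only clocks that the piece resets. The piece is *$\gamma$-good* if some substitute reads at most $\gamma(p'-p)/K$ letters $r$.

In this section an *$h$-block* is a piece reading an occurrence of $W_h$ in the recursive decomposition of $w$. For $h\ge1$ it consists of $(h-1)$-blocks, its *children*, followed by a *break* of length $N_h/K$. A node with clock values $v_1\le\dots\le v_c$ is *$(a,h)$-thin* if
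$$v_{a-j}\le N_{h-j}\qquad\text{for all }0\le j<a.$$

**Lemma 10.** *For all $0\le a\le c$ and $0\le h\le2K$:*

*(i) an $h$-block without an $(a,h)$-thin node is $8a$-good;*

*(ii) an $h$-block that resets at most $a$ clocks is $(8a+6)$-good.*

*Proof.* All 0-blocks are 0-good, so let $h\ge1$. We use induction on $a$, proving (i) for all $h$ before (ii).

**Proof of (i).** For $a=0$ every node is thin, and there is nothing to prove. Let $a\ge1$. Call *pivot* the first child by whose end $a$ distinct clocks have been reset within the block, if there is one.

The children before the pivot, or all children if there is no pivot, reset at most $a-1$ clocks. They are $(8a-2)$-good by (ii) for $a-1$.

All nodes of later children satisfy $v_a\le N_h$. None of them is $(a-1,h-1)$-thin, since it would then be $(a,h)$-thin. So these children are $8(a-1)$-good by (i) for $a-1$.

The pivot and the break each have length at most $N_h/K$. Hence the block is $8a$-good.

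**Proof of (ii).** By induction we may assume that the set $A$ of clocks reset in the block has exactly $a$ elements. Put $\gamma:=8a$ and $N:=N_{h-1}$.

Clocks outside $A$ only increase during the block, so each test on them changes its truth value at most once. Set aside the break, the first child, and the at most $m$ children during which such a change occurs. The other children form at most $m+1$ *stretches* of consecutive children. We claim:

> A stretch of length $\Lambda$ has a substitute with at most $(\gamma+4)\Lambda/K+5N^5$ letters $r$.

The claim yields a substitute for the block with at most
$$(\gamma+4)N_h/K+5(m+1)N^5+(m+1)N+N_h/K\ \le\ (\gamma+6)N_h/K$$
letters $r$, since $N_h=N^6$ and $N\ge6(m+1)K$. So it suffices to prove the claim.

*Forgetting clocks.* Fix a stretch. Form a *reduced automaton* by deleting the clocks outside $A$ and the transitions that reset them, and replacing the tests on them by their truth values in the stretch. Pieces of the stretch, and their substitutes, project to computations of the reduced automaton. Conversely, a reduced computation between the projections of the two ends of the stretch that reads $\Lambda$ letters lifts to a computation between these ends.

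At the nodes of the stretch, clocks outside $A$ exceed $N$, because the first child was set aside. So at an $(a,i)$-thin node with $0\le i<h$, the $a$ smallest clocks are those in $A$. The number of possible projections of such nodes is therefore at most
$$m\,a!\prod_{j<a}(N_{i-j}+1)\ \le\ m\,a!\,2^aN_i^{6/5}\ \le\ N_i^3.\tag{6}$$

Call an $i$-block *crowded* if it has an $(a,i)$-thin node. By (i), blocks that are not crowded are $\gamma$-good. Call an $i$-block with $i\ge1$ *dense* if at least $N_{i-1}^4$ of its children are crowded. A block that is not dense is $(\gamma+2)$-good, because its crowded children have total length at most $N_{i-1}^5\le N_i/K$ and its break has length $N_i/K$. If the stretch contains no dense block, the claim follows.

*Finding a loop.* Otherwise take a dense $i$-block in the stretch with $i$ minimal. Choose an $(a,i-1)$-thin node in each of its crowded children. By (6), at least $N_{i-1}\ge K+2$ of these nodes have the same projection.

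Consider the piece between the first and the last of them. Let it start at position $p_0$ and have length $\ell$. Then $KN_{i-1}\le\ell\le N$. It consists of complete children, which are not dense, and two partial children of total length at most $2\ell/K$. So it is $(\gamma+4)$-good. A substitute witnessing this projects to a loop of the reduced automaton at the projection of $\nu_{p_0}$.

*Making room.* In each crowded $(h-1)$-block of the stretch, mark one position $u$ such that $\nu_u$ is $(a,h-1)$-thin. Colour it by the projection of $\nu_u$ and the residue of $u$ modulo $\ell$. By (6) there are at most $N^4$ colours.

Treat the marked positions $\le p_0$ and those $>p_0$ separately. On each side, take the first marked position $u$ and the last marked position $u'$ of the same colour on that side, where $u'=u$ is allowed. Delete the piece $[u,u']$, and continue with the next marked position after $u'$.

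This makes at most $2N^4$ deletions. Each deleted length is a multiple of $\ell$, and every marked position lies in one of the closed intervals $[u,u']$. What remains is a reduced computation that still passes through the projection of $\nu_{p_0}$.

Call an $(h-1)$-block *exceptional* if one of its nodes lies at $p_0$ or at an endpoint of a deleted piece. There are at most $4N^4+1\le5N^4$ exceptional blocks. Every other $(h-1)$-block of the stretch is either deleted entirely, or kept entirely and not crowded. Replace those of the latter kind by substitutes witnessing that they are $\gamma$-good. Finally, insert copies of the loop at $p_0$ until the length is $\Lambda$ again.

The exceptional blocks contribute at most $5N^5$ letters $r$. In all other parts the fraction of letters $r$ is at most $(\gamma+4)/K$. The result resets only clocks that the stretch resets, so it lifts to the claimed substitute. ∎

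*Proof of Theorem 3.* By Lemma 10(ii) with $a=c$, every $2K$-block is $(8c+6)$-good. Replace all of them by corresponding substitutes. This gives an accepting computation on a word of length $3t$ with at most
$$(8c+6)\cdot3t/K+\sqrt t\ \le\ (8c+7)\cdot3t/K$$
letters $r$. ∎
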